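\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\def\dd{\mathinner{.\,.}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ctO}{\widetilde{\mathcal{O}}}
\newcommand{\sig}{\mathsf{sig}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}

\title{Maximal Palindromes in MPC:\\ Exact Round Bounds for the Superblock Layout}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pissis [arXiv 2025] computes all maximal palindromes of a length-$n$ string, and hence a \emph{longest palindromic substring} (LPS), in $\cO(1)$ rounds of \emph{Massively Parallel Computation} (MPC) with $\cO(n^{1-\epsilon})$ memory per machine, for $\epsilon\le 0.5$. Charalampopoulos, Gorbachev, Kociumaka, and Pissis [arXiv 2026] extend this to every constant $\epsilon\in(0,1)$. We ask how small the number of rounds can be. We keep Pissis's layout of the input in overlapping blocks, assume shared randomness, let any machine produce output, and require success with high probability.

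We prove that a one-round LPS algorithm on polynomially many machines needs $\Omega(n)$ bits on a \emph{single} machine, even for binary strings. In contrast, with $\ctO(n^{1-\epsilon})$ memory per machine, \emph{all} maximal palindromes, grouped into arithmetic progressions, can be computed in $\lceil\epsilon/(1-\epsilon)\rceil$ rounds, and in no fewer. Thus, for $\epsilon\le0.5$, finding all maximal palindromes takes exactly one round, and finding a longest one takes exactly two. The lower bounds are unconditional. The algorithms take polynomial local time and $\cO(n)$ total memory, with an extra factor $\log^4 n$ when $\epsilon/(1-\epsilon)$ is an integer.
\end{abstract}

\section{Introduction}\label{sec:intro}

The \emph{longest palindromic substring} (LPS) problem asks for a longest fragment of a string $S$ of length $n$ that equals its reverse. The usual way to solve it, going back to Manacher~\cite{Man75}, is to compute all \emph{maximal palindromes}, that is, the longest palindrome around each center, and then to take a maximum. Sequentially, both tasks take linear time.

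We compare the two tasks in the \emph{Massively Parallel Computation} (MPC) model~\cite{KSV10,BKS17}. The string is spread over about $n^{\epsilon}$ machines with about $n^{1-\epsilon}$ memory each, for a constant $\epsilon\in(0,1)$. The machines alternate between computing locally and exchanging messages, and the main cost is the number of exchanges, or \emph{rounds}. Each round is a global synchronization, so the constant in a bound of $\cO(1)$ rounds matters.

\paragraph{State of the Art.}
For $\epsilon\le0.5$, Gilbert, Hajiaghayi, Saleh, and Seddighin~\cite{GHSS23} gave a randomized LPS algorithm with $\cO(1)$ rounds and $\ctO(n)$ total memory. In the same range, Pissis~\cite{Pis25} obtained all maximal palindromes with $\cO(n)$ total time and memory. He gives every machine a \emph{superblock} of four consecutive blocks, from which it derives a few longest common prefix queries. These are answered through several exchanges of requests and replies. Charalampopoulos, Gorbachev, Kociumaka, and Pissis~\cite[Theorem~1.6]{CGKP26} recently achieved $\cO(1)$ rounds and $\cO(n)$ total memory deterministically and for every constant $\epsilon\in(0,1)$. These theorems leave the constant number of rounds unspecified.

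Two standard tools give lower bounds. The polynomial method of Roughgarden, Vassilvitskii, and Wang~\cite{RVW18} (see also~\cite{CMT20}) gives $\Omega(\log_s n)$ rounds for memory $s$. For randomized algorithms it relies on approximate degree, and so it loses a factor of two already for the OR function. One-way communication arguments~\cite{MNSW98}, akin to the streaming bounds for palindromes~\cite{GMSU19}, rule out one round if the output machine is \emph{fixed in advance}. They do not suffice when any machine may output, which is the convention in the one-round theory of joins~\cite{BKS17}. Indeed, we show that all maximal palindromes can then be found in one round.

\paragraph{Our Contributions and Paper Organization.}
We start from the superblock layout of~\cite{Pis25}, assume shared randomness, and let any machine output. Our results are as follows.
\begin{enumerate}
\item \emph{One round is useless for LPS.} A one-round algorithm on $M=n^{\cO(1)}$ machines that fails with probability below $1/(5M)$ needs $\Omega(n)$ bits of memory on one machine, even for binary strings (Theorem~\ref{the:lps}). Up to a constant factor, it might as well send the whole input to that machine.
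\item \emph{The exact number of rounds for all maximal palindromes.} With $\ctO(n^{1-\epsilon})$ memory per machine, $\lceil\epsilon/(1-\epsilon)\rceil$ rounds are necessary (Theorem~\ref{the:fanin}) and sufficient (Theorem~\ref{the:algo}) to output all maximal palindromes, grouped into arithmetic progressions, with high probability (w.h.p.). One more round yields an LPS.
\end{enumerate}
Hence the range $\epsilon\le0.5$ of~\cite{GHSS23,Pis25} is precisely the range in which one round finds all maximal palindromes. In this range, finding a longest one takes exactly two rounds, and so does listing each maximal palindrome on the machine that holds its center (Corollary~\ref{coro:main}).

The lower bounds allow arbitrary messages, input-dependent routing, and unbounded local computation. The algorithms keep the $\cO(n)$ total memory of~\cite{Pis25}, except for a factor $\log^4n$ when $\epsilon/(1-\epsilon)$ is an integer. Their local time is polynomial; we do not retain the linear time of~\cite{Pis25}. If the input arrives in disjoint blocks, the lower bounds still hold and the algorithms spend one more round forming the superblocks.

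Section~\ref{sec:prel} fixes the notation and the model. Section~\ref{sec:lower} contains the lower bounds, Section~\ref{sec:algo} the matching algorithms, and Section~\ref{sec:con} some open questions.

\section{Basics}\label{sec:prel}

\paragraph{Strings.}
Letters are integers of $\cO(\log n)$ bits. We write $S[i\dd j)$ for the \emph{fragment} $S[i]\cdots S[j-1]$, and call $(i+j)/2$ its \emph{center}. The reverse of $U$ is $U^R$, and $U$ is a \emph{palindrome} if $U=U^R$. A palindromic fragment is \emph{maximal} if no longer one has the same center. An integer $p>0$ is a \emph{period} of $U$ if $U[i]=U[i+p]$ whenever both are defined. A \emph{family} is a set of fragments that share their left endpoint, or share their right endpoint, and whose lengths form an arithmetic progression. A family takes $\cO(1)$ words to store.

\begin{fact}[\cite{FW65}]\label{fct:fw}
If $p$ and $q$ are periods of $U$ and $p+q\le|U|$, then so is $\gcd(p,q)$.
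\end{fact}

\begin{fact}[cf.~\cite{ABG95} and the proof of {\cite[Lemma~3.2]{Pis25}}]\label{fct:fam}
Let $L\ge1$. The maximal palindromes longer than $L$ with centers in an interval of length $L$, sorted by center, split into $\cO(1)$ families of consecutive palindromes.
\end{fact}

\paragraph{Signatures.}
Let $\phi$ be a random Karp--Rabin fingerprint function with values of $\cO(\log n)$ bits. The \emph{signature} of a string $U$ is $\sig(U):=(|U|,\phi(U),\phi(U^R))$.

\begin{fact}[cf.~\cite{KR87}]\label{fct:kr}
Any two of $\sig(U)$, $\sig(V)$, and $\sig(UV)$ yield the third. In any fixed set of $n^{\cO(1)}$ strings of length $n^{\cO(1)}$, distinct strings have distinct signatures w.h.p.
\end{fact}

In particular, $\sig(U)$ yields the signatures of $U^R$ and of the powers of $U$, and w.h.p.\ it reveals whether $U$ is a palindrome.

\paragraph{The Model.}
Fix a constant $\epsilon\in(0,1)$ and let $n$ be sufficiently large. We cut $S$ into $m:=\lceil n/b\rceil$ \emph{blocks} of length $b:=\lceil n^{1-\epsilon}\rceil$; the last may be shorter. As in~\cite{Pis25}, machine $j\in[0,m)$ starts with the \emph{superblock} formed by those of the blocks $j-1,\dots,j+2$ that exist. Any further machines start empty. All machines see the same random string. Memory is counted in words of $\Theta(\log n)$ bits unless we say otherwise.

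In a round, each machine computes and then sends messages, which carry the sender's ID. Whatever a machine keeps is regarded as a message to itself. An execution \emph{overflows} if the messages that some machine sends or receives in a round do not fit in its memory. After the last round, each machine computes its output locally. An execution \emph{fails} if it overflows or its output is wrong. By \emph{w.h.p.}\ we mean that the failure probability on every input is at most $n^{-c}$, where the constant $c$ is arbitrary and affects only constant factors.

For LPS, at least one machine must output, and every output must be correct. Our lower bounds apply even if only the length is required. For \emph{all maximal palindromes}, the machines output families whose union is the set of maximal palindromes of $S$. In the \emph{in-place} variant, machine $j$ must list explicitly the maximal palindromes centered in block $j$.

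\section{The Lower Bounds}\label{sec:lower}

\paragraph{Many Ties.}
Our hard instances for LPS contain $\Theta(\log n)$ long palindromes of the same length. In each of them, the machines holding the right arm do not know where the palindrome ends. Some machine may be lucky and learn a few of these ends. To announce the answer, however, one machine must rule out that \emph{any} of the palindromes goes on, and no machine is that lucky.

Consider a one-round algorithm on $M$ machines, where $m\le M\le n^{\cO(1)}$. Let
\[
k:=\lceil\log_2M\rceil+5,\qquad \ell:=\Big\lfloor\tfrac16\Big(\tfrac{n}{17k}-1\Big)\Big\rfloor,\qquad \Lambda:=17(3\ell+2).
\]
Then $k\ell=(1/102-o(1))n$ and $\ell\ge\max(4b,6k)$. For each $g\in[1,k]$, take $x_g\in\{0,1\}^\ell$, $J_g\in[0,\ell)$, and $e_g\in\{0,1\}$, and form the following string over $\{0,1,2,3,4\}$:
\[
G_g:=3^{\ell+J_g}\cdot e_g\cdot\big(x_g[0\dd J_g)\big)^R\cdot 2^{3\ell-2J_g}\cdot x_g\cdot4^{\ell}.
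\]
Here exponents denote repetition. We call the full copy of $x_g$ the \emph{arm} of $G_g$. Whatever $J_g$ is, $|G_g|=6\ell+1$, and the arm occupies the same positions, with $\ell$ letters $2$ just before it and $\ell$ letters $4$ just after it. Let $U:=G_1\cdots G_k\cdot4^{6k}$. Encode each letter $a$ of $U$ by the $17$-bit palindrome
\[
11\,0^{a+1}\,1\,0^{9-2a}\,1\,0^{a+1}\,11,
\]
and let $S$ be the first $n$ bits of the result. By the choice of $\ell$, there are at least $n$ bits, and $S$ contains the whole encoding of $G_1\cdots G_k$.

\begin{lemma}\label{lem:gadget}
$S$ contains a palindrome of length at least $\Lambda$ if and only if $e_g=x_g[J_g]$ for some $g$.
\end{lemma}
\begin{proof}
The run of $2$'s in $G_g$, extended by $J_g$ letters on each side, is a palindrome of length $3\ell$. It extends further if and only if $e_g=x_g[J_g]$. Since the codewords are palindromes, this proves the ``if'' part.

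Suppose that $e_g\ne x_g[J_g]$ for all $g$. A palindrome containing a pair of adjacent letters also contains the reversed pair. The pairs $(3,\text{bit})$, $(\text{bit},4)$, and $(4,3)$ never occur reversed in $U$. Thus a palindrome of $U$ is a run of one letter, or consists of bits only, or is centered at the middle of a run of $2$'s. In each case its length is at most $3\ell$.

In $S$, the string $1111$ occurs exactly around the boundaries between codewords. A palindrome of at least $20$ bits contains such an occurrence, so its reflection maps boundaries to boundaries. After we remove at most $16$ bits from each end, it encodes a palindrome of $U$. Its length is therefore at most $17\cdot3\ell+32<\Lambda$.
\end{proof}

Call a machine \emph{inner} if its superblock meets the encoding of an arm. Since $\ell\ge4b$, the input of an inner machine depends on a single $x_g$ and on nothing else. The inputs of all other machines are determined by
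\[
y:=\big(J_g,\ x_g[0\dd J_g),\ e_g\big)_{g\in[1,k]}.
\]
Fix the random string and a machine $u$. The \emph{view} $v$ of $u$ is the set of messages that inner machines send to $u$. It is a function of $x:=(x_1,\dots,x_k)$, and the output of $u$ is a function of $(v,y)$. Each inner machine constrains only one $x_g$, so the set of all $x$ with view $v$ is a product $X_1\times\dots\times X_k$. A view is \emph{small} if it fits in $k\ell/2000$ bits.

Let $x$ have view $v$. Let $p_{g,j}$ be the distribution of $x'[j]$ when $x'$ is uniform among the strings of $X_g$ with prefix $x_g[0\dd j)$. We say that $(g,j)$ is \emph{exposed} if $\max(p_{g,j}(0),p_{g,j}(1))>2/3$. This depends only on $v$ and $x_g[0\dd j)$. Machine $u$ is \emph{lucky} if its view is small and $(g,J_g)$ is exposed for at least $k/2$ values of $g$.

\begin{lemma}\label{lem:lucky}
If $x$ and $J_1,\dots,J_k$ are uniform and independent, then $u$ is lucky with probability at most $2^{-k}+2^{1-k\ell/2000}$.
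\end{lemma}
\begin{proof}
Let $E(x)$ be the number of exposed pairs, and let $\theta:=1/\sqrt3+1/\sqrt6<2^{-1/50}$. The sum $\sqrt{p_{g,j}(0)/2}+\sqrt{p_{g,j}(1)/2}$ is always at most $1$, and it is at most $\theta$ if $(g,j)$ is exposed. Fix a view, with product set $X$. Summing over the bits of $x$ from the last to the first gives
\[
\sum_{x\in X}\theta^{-E(x)}\prod_{g,j}\sqrt{p_{g,j}(x_g[j])/2}\ \le\ 1.
\]
We have $\prod_{g,j}p_{g,j}(x_g[j])=1/|X|\ge2^{-k\ell}$, so $\sum_{x\in X}2^{-k\ell}\theta^{-E(x)}\le1$. Hence
\[
\Pr\big[x\in X\text{ and }E(x)\ge k\ell/20\big]\le\theta^{k\ell/20}\le2^{-k\ell/1000}.
\]
There are at most $2^{1+k\ell/2000}$ small views. So the probability that the view is small and $E(x)\ge k\ell/20$ is at most $2^{1-k\ell/2000}$.

Now fix $x$ with $E(x)<k\ell/20$. The events ``$(g,J_g)$ is exposed'' are independent, and their probabilities $q_g$ sum to less than $k/20$. If $Z$ of them occur, then $\mathbb{E}[8^Z]=\prod_g(1+7q_g)\le1.35^k$. Thus $\Pr[Z\ge k/2]\le(1.35/\sqrt8)^k<2^{-k}$.
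\end{proof}

\begin{theorem}\label{the:lps}
For any constant $\epsilon\in(0,1)$ and large $n$, every one-round algorithm for LPS on binary strings, with $M=n^{\cO(1)}$ machines of at most $10^{-6}n$ bits each, fails on some input with probability at least $1/(5M)$. If at most one machine outputs in each execution, it fails on some input with probability at least $1/6$.
\end{theorem}
\begin{proof}
Let the algorithm fail with probability at most $\delta$ on every input. We use two input distributions, both with $x$ and the $J_g$ uniform and independent. Under $\Pr_0$, we set $e_g:=1-x_g[J_g]$ for all $g$. Under $\Pr_1$, we do the same and then flip $e_g$ for one uniformly random $g$. Let $A_u$ be the event that the messages to $u$ fit in its memory and $u$ outputs a length below $\Lambda$. Since $10^{-6}n\le k\ell/2000$, this event implies that the view of $u$ is small.

Fix the random string, a machine $u$, and a pair $(v,y)$ for which $A_u$ holds and $u$ is not lucky. Let $w$ be the probability of $v$ together with the indices $J_g$ and the prefixes in $y$; it is the same under both distributions. Given these data, the bits $x_g[J_g]$ are independent, with distributions $p_g:=p_{g,J_g}$, because $v$ defines a product set. Therefore
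\[
\Pr\nolimits_0[v,y]=w\prod_gp_g(1-e_g),\qquad
\Pr\nolimits_1[v,y]=\frac wk\sum_gp_g(e_g)\prod_{g'\ne g}p_{g'}(1-e_{g'}).
\]
For more than $k/2$ values of $g$, the pair $(g,J_g)$ is not exposed, and then $p_g(e_g)\ge p_g(1-e_g)/2$. Hence $\Pr_1[v,y]\ge\Pr_0[v,y]/4$. Summing over such pairs and averaging over the random string,
\[
\Pr\nolimits_1[A_u]\ge\tfrac14\Pr\nolimits_0[A_u\text{ and $u$ is not lucky}].
\]
By Lemma~\ref{lem:gadget}, some $A_u$ holds in every successful execution under $\Pr_0$. With Lemma~\ref{lem:lucky}, this gives
\[
\sum_u\Pr\nolimits_1[A_u]\ge\tfrac14\Big(1-\delta-M\big(2^{-k}+2^{1-k\ell/2000}\big)\Big)\ge\tfrac14(0.9-\delta).
\]
Under $\Pr_1$, every $A_u$ is a failure, again by Lemma~\ref{lem:gadget}. The left side is thus at most $M\delta$, and $\delta\ge0.9/(4M+1)\ge1/(5M)$. If at most one machine outputs, the events $A_u$ are disjoint. The left side is then at most $\delta$, and $\delta\ge0.9/5>1/6$.
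\end{proof}

In the in-place variant the output machine is fixed, so a standard reduction applies.

\begin{lemma}\label{lem:inplace}
A one-round algorithm for the in-place variant with failure probability at most $1/3$ needs $\Omega(n)$ bits of memory on one machine, even for binary strings.
\end{lemma}
\begin{proof}
If Alice has $x\in\{0,1\}^\ell$ and Bob has $J$ and $x[0\dd J)$, then a single message from which Bob learns $x[J]$ with probability $2/3$ needs $\Omega(\ell)$ bits, even with shared randomness~\cite{MNSW98}. Take $\ell:=\lfloor n/3\rfloor$ and $S:=0^{\ell-J}\cdot(x[0\dd J))^R\cdot0^{n-2\ell}\cdot x$. The maximal palindrome with center $n/2$ has length $n-2\ell+2J$ if and only if $x[J]=1$. Alice simulates the machines whose superblocks meet $x$, and Bob simulates the rest. She sends him only her messages to the machine that holds this center.
\end{proof}

\paragraph{More Rounds.}
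A machine with $s$ words hears from at most $s$ machines per round. One thus expects it to depend on at most $s^r$ blocks after $r$ rounds. The difficulty is that the \emph{absence} of a message also carries information. We adapt an idea of Cook, Dwork, and Reischuk~\cite{CDR86} for exclusive-write PRAMs: if many small changes each create a new sender, then making them together creates too many senders.

Mark $k=\Omega(n^\epsilon)$ positions in the right half of the string, pairwise at least $4b$ apart. For $z\in\{0,1\}^k$, let $S_z$ have the bits of $z$ at the marked positions and $0$ elsewhere. Each superblock contains at most one bit of $z$, and $S_z$ is a palindrome if and only if $z=0$. Let $w_\tau\in\{0,1\}^k$ be the bitwise OR of $\tau$ independent uniformly random unit vectors.

Fix an algorithm with $s$ words per machine, and fix its random string. Let $F^i_u(z)$ be the state of machine $u$ after $i$ rounds on $S_z$; we set it to $\bot$ if this execution overflows at any time. Call $z$ \emph{$(-1)$-safe} if it does not overflow. For $i\ge0$, call $z$ \emph{$i$-safe} if it is $(i-1)$-safe and, for every $\tau\in[1,k]$, the vector $z\vee w_\tau$ is $(i-1)$-safe with probability at least $1-1/k$. For an algorithm that never overflows, all vectors are safe.

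\begin{lemma}\label{lem:noise}
Let $D_i:=2(18s)^i$. If $z$ is $i$-safe, then $\Pr[F^i_u(z\vee w_\tau)\ne F^i_u(z)]\le D_i\tau/k$ for every machine $u$ and every $\tau\in[1,k]$.
\end{lemma}
\begin{proof}
For $i=0$, the state changes only if $w_\tau$ hits the bit held by $u$ or causes an overflow. This has probability at most $\tau/k+1/k$.

Let $z$ be $(i+1)$-safe, let $D:=D_i$, and consider a machine $v$ in round $i+1$. We may assume $4D\tau\le k$, since otherwise the claimed bound exceeds $1$. For each machine $u$ that does not send to $v$ on $z$, let $Q_u$ be the set of $i$-safe vectors on which it does, and let $p_u:=\Pr[z\vee w_\tau\in Q_u]$. By induction, $p_u\le D\tau/k$.

Let $q:=\lfloor k/(4D\tau)\rfloor\ge k/(8D\tau)$. Take independent copies $w^1,\dots,w^q$ of $w_\tau$, and let $Z:=z\vee w^1\vee\dots\vee w^q$. For $a\in[1,q]$, consider the event that
\[
z\vee w^a\in Q_u,\qquad z\vee w^{a'}\notin Q_u\text{ for all }a'\ne a,\qquad F^i_u(Z)=F^i_u(z\vee w^a).
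\]
Fix $w^a$ satisfying the first condition. The second condition fails with probability at most $qD\tau/k\le1/4$. So does the third, by the induction hypothesis at the $i$-safe vector $z\vee w^a$. These $q$ events are disjoint, and each implies that $Z$ does not overflow and that $u$ sends to $v$ on $Z$. Without an overflow, $v$ has at most $s$ senders. Hence $\sum_uqp_u/2\le s$, and so $\sum_up_u\le16sD\tau/k$.

The state of $v$ changes only if $z\vee w_\tau$ is not $i$-safe, or one of the at most $s$ old senders changes its state, or $z\vee w_\tau$ lies in some $Q_u$. The total probability is at most $1/k+sD\tau/k+16sD\tau/k\le18sD\tau/k$.
\end{proof}

\begin{theorem}\label{the:fanin}
Let $\epsilon\in(0,1)$ and $r$ be constants. Suppose that an $r$-round algorithm, on any number of machines, computes an LPS or all maximal palindromes of binary strings. Suppose that on every input it fails with probability at most $1/4$ and overflows with probability at most $n^{-2r-3}$. Then $r\ge1$, and the algorithm needs $s=\Omega(n^{\epsilon/r})$ words per machine.
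\end{theorem}
\begin{proof}
Let $\delta_i$ be the maximum, over $z$, of the probability over the random string that $z$ is not $i$-safe. Markov's inequality and a union bound over $\tau$ give $\delta_i\le(1+k^2)\delta_{i-1}\le n^2\delta_{i-1}$. Thus $\delta_r\le1/n$.

With probability at least $3/4-1/n$, therefore, $z=0$ is $r$-safe and some machine reports a palindrome of length $n$ on $S_0$. By Lemma~\ref{lem:noise} with $\tau=1$, the same machine reports it, wrongly, for at least a $1-D_r/k$ fraction of the unit vectors $z$. If $D_r\le k/2$, some unit vector has failure probability at least $3/8-o(1)>1/4$. Hence $4(18s)^r>k$.
\end{proof}

\section{The Algorithms}\label{sec:algo}

The modular decomposition of~\cite{GHSS23,Pis25} assigns position $p$ to a machine according to $p$ modulo the number of machines. The two letters that stop a palindrome then usually land on different machines, and further rounds must bring them together. We replace $p$ by its \emph{distance from the last cut} in a parsing of the text. The parsing looks only backwards, so the two letters get the same distance. They meet on one machine, although neither sender knows the center.

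Fix a constant $r\ge1$. Let $t:=\lceil(m+2)^{1/r}\rceil=\Theta(n^{\epsilon/r})$, let $L_i:=bt^{i-1}$ for $i\in[1,r+1]$, and let $N:=L_{r+1}=\cO(n)$. Let $T$ be the two-way infinite string with period $N$ and $T[0\dd N)=S\cdot\$^{N-n-1}\cdot\#$, where $\$$ and $\#$ are new letters. The maximal palindromes of $S$ are exactly those of $T$ that lie within $T[0\dd n)$.

\paragraph{Combinatorial Insights.}
We use a one-sided variant of minimizers~\cite{SWA03}, applied in levels as in locally consistent parsing~\cite{MSU97,BGP20}. The related synchronizing sets~\cite{KK19} are used in MPC by~\cite{CGKP26}. Let $K=\Theta(\log^2n)$ be sufficiently large, and put
\[
\lambda_i:=\Big\lfloor\frac{L_i}{8(K+1)}\Big\rfloor,\qquad d_i:=(K+1)\lambda_i\le L_i/8.
\]
We parse $T$ and $T^R$ by the same rule. An integer $q$ stands for the gap before the letter at position $q$. Every integer is a \emph{$0$-cut}, and the fragment between two consecutive $i$-cuts is an \emph{$i$-phrase}.

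For $i\in[1,r]$, call the $(i-1)$-cuts \emph{candidates}. The \emph{context} of a candidate $q$ is the shortest sequence of consecutive $(i-1)$-phrases that ends at $q$ and has total length at least $\lambda_i$. We treat it as a word whose symbols are strings. Its \emph{priority} is obtained by replacing each symbol with its signature, taking a fresh Karp--Rabin signature of this word, and applying a fresh $\Theta(\log n)$-wise independent hash function with a large polynomial range. A candidate $q$ is an \emph{$i$-cut} if no candidate in $(q-\lambda_i,q]$ has a context of smaller priority. An $i$-cut is a \emph{change} if the $i$-phrases before and after it are different strings.

\begin{lemma}\label{lem:parse}
W.h.p., the following hold for all $i\in[1,r]$.
\begin{enumerate}
\item[(a)] Every $i$-phrase has length at most $d_i$.
\item[(b)] If two gaps, each in $T$ or in $T^R$, are preceded by the same $d_i$ letters, then both or neither are $i$-cuts.
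\item[(c)] Every interval of length $L_i$ contains $\cO(K^2)$ changes among its $i$-cuts.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $i$ and write $\lambda:=\lambda_i$. The $(i-1)$-phrases have length at most $\lambda$, and being a candidate depends only on the preceding $\lambda$ letters. This is trivial for $i=1$, and follows from $d_{i-1}\le\lambda$ otherwise.

There are at most $2N$ distinct contexts, and w.h.p.\ they have distinct priorities. Scan the candidates from any starting point, leftwards or rightwards. We claim that w.h.p.\ the running minimum of the priorities takes at most $K$ values. List the distinct contexts in order of first appearance, and let $\kappa=\Theta(\log n)$ be large enough. For each $j$ with $2^j\ge\kappa$, call a priority \emph{low} if it lies in the lowest $\kappa/2^j$ fraction of the range. By the Chernoff bounds for limited independence~\cite{SSS95}, w.h.p.\ at least one of the first $2^j$ contexts is low, and at most $2\kappa$ of the next $2^j$ are. So each doubling lowers the minimum at most $2\kappa$ times. By periodicity there are only $\cO(N)$ different scans, and the claim holds for all of them.

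(a) Scan leftwards from a candidate $q_0$, and let $q_1,q_2,\dots$ be the candidates at which the minimum drops. If $q_j$ is not an $i$-cut, then $q_{j+1}$ exists and $q_j-q_{j+1}<\lambda$. Hence $(q_0-K\lambda,q_0]$ contains an $i$-cut. Applying this to the last candidate before an $i$-cut shows that consecutive $i$-cuts are at most $(K+1)\lambda$ apart.

(b) The $4\lambda\le d_i$ letters before $q$ determine the candidates in $[q-3\lambda,q]$. A context has total length less than $2\lambda$. So these letters also determine the contexts of all candidates in $(q-\lambda,q]$.

(c) It suffices to show that a half-open interval of length $\lambda$ contains at most $2K$ changes. Scan it rightwards. The priority at each $i$-cut equals the running minimum, so the $i$-cuts form at most $K$ consecutive classes, each with a single context. We show that only the first and the last cut of a class can be changes.

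Let $q_1<q_2<q_3$ be consecutive $i$-cuts in a class with context $W$. Let them be $g_1$ and $g_2$ symbols apart. Since $q_3-q_1<\lambda$, the word $W$ has more than $g_1+g_2$ symbols. It has periods $g_1$ and $g_2$, and thus period $g:=\gcd(g_1,g_2)$, by Fact~\ref{fct:fw}. Consecutive occurrences of $W$ among these three overlap in at least $g$ symbols, so their union has period $g$. Hence every $g$-th candidate $q$ from $q_1$ to $q_3$ has context $W$. Each such $q$ is an $i$-cut, because $(q-\lambda,q]\subseteq(q_1-\lambda,q_1]\cup(q_3-\lambda,q_3]$. Therefore $g_1=g_2=g$, and both phrases at $q_2$ consist of the last $g$ symbols of $W$.
\end{proof}

From now on we assume that (a)--(c) hold, and that signatures distinguish all substrings of $T$ and $T^R$ of length at most $3N$. We call the cuts and phrases of $T$ \emph{forward}. We call those of $T^R$ \emph{backward}, and place them at the corresponding gaps of $T$. A backward phrase is thus read leftwards from its starting cut.

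\begin{lemma}\label{lem:meet}
Let $i\in[1,r]$, and let $T[\alpha\dd\beta)$ be a maximal palindrome longer than $L_i$. Let $a$ be the largest forward $i$-cut with $a\le\beta$, and let $o:=\beta-a$. Then $a':=\alpha+o$ is the smallest backward $i$-cut with $a'\ge\alpha$, and $a'\le a$. The forward phrase $X$ starting at $a$ and the backward phrase $Y$ starting at $a'$ are longer than $o$, and
\begin{equation}\label{eq:test}
T[a'\dd a)\text{ is a palindrome},\qquad X[0\dd o)=Y[0\dd o),\qquad X[o]\ne Y[o].
\end{equation}
\end{lemma}
\begin{proof}
For $q\in[\alpha+d_i,\beta]$, the $d_i$ letters before $q$ lie in the palindrome. They equal the $d_i$ letters that precede $\alpha+\beta-q$ when $T$ is read leftwards. By (b), $q$ is a forward cut if and only if $\alpha+\beta-q$ is a backward cut. By (a), $o<d_i\le L_i/8$. So $a'\le a$, and the equivalence applies to all $q\in[a,\beta]$. Hence $a'$ is a backward cut and $[\alpha,a')$ contains none. It follows that $X[o]=T[\beta]$ and $Y[o]=T[\alpha-1]$. These letters differ by maximality, and the other two conditions hold by symmetry.
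\end{proof}

Conversely, for any backward cut $a'$, forward cut $a\ge a'$, and $o<\min(|X|,|Y|)$, condition~\eqref{eq:test} implies that $T[a'-o\dd a+o)$ is a maximal palindrome.

\paragraph{The Algorithms.}
Machine $j$ is responsible for block $j$ of $T$. We identify machines whose IDs agree modulo $t^r$, so there are $t^r=\cO(n^\epsilon)$ machines. Each needs its own block and the two adjacent ones. The added machines see only padding, except for machines $-1$ and $m$, which are simulated by machines $0$ and $m-1$. Every machine first finds locally the maximal palindromes of length at most $L_1=b$ centered in its block. Round $i$ will find those with length in $(L_i,L_{i+1}]$.

An \emph{$i$-group} is an interval $[gL_i,(g+1)L_i)$, for an integer $g$, together with its $t^{i-1}$ machines. By (c), its $i$-cuts in each direction split into $\cO(K^2)$ arithmetic progressions, each delimiting copies of one phrase. The \emph{sketch} of the group consists of the signature of its text and of these progressions. With each progression we store the signature of the repeated phrase, and that of the text from the left end of the group to its leftmost cut. A sketch takes $\cO(K^2)$ words. We maintain the following invariant.

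\begin{quote}
Before round $i$, every machine knows, as $\cO(K^2)$ progressions, the $i$-cuts of both directions within distance $L_i/2$ of its $i$-group. It can compute the signature of any fragment whose endpoints are such cuts, ends of its $i$-group, or gaps of its own block.
\end{quote}

For $i=1$, the superblock provides all of this. In round $i$, the \emph{region} of a machine consists of its $(i+1)$-group and the two adjacent ones. Call an $i$-phrase \emph{fresh} if its starting cut is a change, or is the first $i$-cut of an $i$-group in the direction of reading. Every $i$-group starts $\cO(K^2)$ fresh phrases. Every $i$-phrase equals a fresh one that starts in the same $i$-group. In round $i$, machine $j$ sends two kinds of messages simultaneously.

\begin{description}
\item[Sketches.] It sends the sketch of its $i$-group to the $3t$ machines $j'\equiv j\pmod{t^{i-1}}$ in its region.
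\item[Records.] For each letter of its block and each direction, it finds the $i$-phrase $X$ containing the letter, and the offset $o$ of the letter in $X$. If $X$ is fresh, it sends the record
\[
\big(\sig(X),\ o,\ \sig(X[0\dd o)),\ X[o]\big)
\]
to the three machines $j'\equiv o\pmod{t^i}$ in its region.
\end{description}

The invariant suffices to prepare the records, because $X$ and the phrase before it lie within distance $2d_i\le L_i/4$ of the block. Each machine sends $\cO(b+tK^2)$ words. It receives the sketches of all $3t$ $i$-groups of its region. A fresh phrase with $h$ letters in the region sends it at most $1+h/t^i$ records. The region has $3bt^i$ letters and meets $\cO(tK^2)$ fresh phrases. So each machine also receives $\cO(b+tK^2)$ words.

After the round, a machine knows all $i$-cuts of its region. By Fact~\ref{fct:kr}, it can compute the signature between any two of these cuts, ends of $i$-groups in the region, and gaps of its block. If $i<r$, the $(i+1)$-cuts within distance $L_{i+1}/2$ of its $(i+1)$-group are among these cuts. They depend only on $i$-phrases at most $3\lambda_{i+1}$ further away, which lie in the region. The machine can therefore list them and compress them into progressions, recomputing priorities whenever needed. This restores the invariant, in polynomial time and within the memory bound.

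Next, the machine tests~\eqref{eq:test} for all backward cuts $a'$ and forward cuts $a\ge a'$ whose phrases lie in its region, and for all $o$ for which it holds records of both phrases. The sketches decide the first condition and the records decide the other two. It keeps a resulting palindrome if it lies within $S$, has length in $(L_i,L_{i+1}]$, and is centered in the machine's own $(i+1)$-group.

No palindrome is missed. Take a maximal palindrome of $S$ with length in $(L_i,L_{i+1}]$, centered in the $(i+1)$-group $H$, and apply Lemma~\ref{lem:meet}. The phrases $X$ and $Y$, and fresh copies of them, lie within distance $L_{i+1}/2+2L_i<L_{i+1}$ of $H$. Hence the unique machine $j'\equiv o\pmod{t^i}$ of $H$ receives both records and keeps the palindrome.

The output also fits in memory. Apply Fact~\ref{fct:fam} with $L=L_i$ to each of the $t$ $i$-groups in $H$, and discard the lengths above $L_{i+1}$. This shows that the palindromes kept in $H$ in round $i$ form $\cO(t)$ families. By Lemma~\ref{lem:meet}, either endpoint of a palindrome determines $o$, so each family is kept entirely by one machine. That machine generates its palindromes in order of center, repeating the enumeration as needed, and merges them greedily into $\cO(t)$ families.

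For LPS, let the first machine of each group be its \emph{leader}. In round $i+1$, for $i\in[1,r]$, the leader of $H$ hears from two sets of machines: the $\cO(t)$ machines of $H$ that kept something after round $i$, and the leaders of the $t$ $i$-groups in $H$. Each sends the longest palindrome it knows. By induction, the leader of $H$ then knows a longest among the maximal palindromes of length at most $L_{i+1}$ centered in $H$. After round $r+1$, machine $0$ knows an LPS. This proves the following theorem.

\begin{theorem}\label{the:algo}
Let $\epsilon\in(0,1)$ and $r\ge1$ be constants. Given the superblock layout and shared randomness, all maximal palindromes can be output as families in $r$ rounds, and an LPS can be computed in $r+1$ rounds, w.h.p. The algorithms use $\cO(n^\epsilon)$ machines, each with $\cO(n^{1-\epsilon}+n^{\epsilon/r}\log^4n)$ words of memory and polynomial time.
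\end{theorem}

\begin{corollary}\label{coro:main}
Let $\epsilon\in(0,1)$ be a constant and let $r:=\lceil\epsilon/(1-\epsilon)\rceil$. In the model of Section~\ref{sec:prel}, with polynomially many machines, $\ctO(n^{1-\epsilon})$ memory per machine, and success w.h.p., the optimal number of rounds is:
\begin{enumerate}
\item exactly $r$ for all maximal palindromes;
\item exactly $2$ for LPS and for the in-place variant, if $\epsilon\le0.5$;
\item $r$ or $r+1$ for LPS, if $\epsilon>0.5$.
\end{enumerate}
The upper bounds use $\cO(n^{1-\epsilon})$ memory per machine and $\cO(n)$ in total, both multiplied by $\log^4n$ if $\epsilon/(1-\epsilon)$ is an integer.
\end{corollary}
\begin{proof}
We have $\epsilon/r\le1-\epsilon$, with equality only if $\epsilon/(1-\epsilon)$ is an integer. So Theorem~\ref{the:algo} gives the memory bounds, and all upper bounds except the in-place one. If $\epsilon\le0.5$, then $r=1$ and the $1$-groups are the blocks. In a second round, each machine splits its families by block and sends the $\cO(t)$ pieces to the machines of those blocks, which expand them into $\cO(b)$ palindromes each.

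For $1\le r'<r$ we have $\epsilon/r'>1-\epsilon$, so Theorem~\ref{the:fanin} rules out fewer than $r$ rounds. Theorem~\ref{the:lps} and Lemma~\ref{lem:inplace} rule out one round in the second item.
\end{proof}

\section{Concluding Remarks}\label{sec:con}

For $\epsilon\le0.5$, starting from superblocks and shared randomness, one round finds every maximal palindrome, and a second round is unavoidable just to compare their lengths. We leave three questions open:
\begin{itemize}
\item Does LPS need one round more than all maximal palindromes also when $\epsilon>0.5$?
\item Does Theorem~\ref{the:lps} hold for constant failure probability when several machines may output?
\item Can the optimal number of rounds be combined with $\cO(n)$ total time?
\end{itemize}

\end{document}
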